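# A Short Proof of the Fast Rate for Linear Composition Optimization and Gradient TD Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Raj, Joulani, György and Szepesvári (2022) showed that an unprojected gradient temporal difference method with restarts converges at rate $\mathcal O(1/(\beta T))$, which does not involve the strong-convexity parameter of the objective. Their proof goes through the regret of three online learners. We prove the same theorem, for the same algorithm and step sizes, by summing the dual update and expanding one square. The proof uses no regret bounds or outside results, and all its constants are explicit. We also show that the rate is tight for this algorithm, and extend the argument to Markov noise.

## 1 INTRODUCTION

Gradient temporal difference (GTD) methods (Sutton et al., 2009) evaluate a policy from off-policy data by solving

$$\min_{\theta\in\mathbb R^d}\ \ell(\theta),\qquad \ell(\theta):=\tfrac12\|b-A\theta\|_{M^{-1}}^2, \tag{1}$$

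given noisy observations $(b_t,A_t,M_t)$ of $(b,A,M)$. An observation does not yield an unbiased gradient of $\ell$, so these methods update a dual variable $y_t$ alongside $\theta_t$.

Let $\beta$ and $\mu$ be lower bounds on the eigenvalues of $M$ and $A^\top M^{-1}A$, respectively. The main theorem of Raj et al. (2022, Theorem 1) concerns primal-dual updates that are restarted from their average in epochs of doubling length. It states that, with a first epoch of length of order $1/(\mu^2\beta^2)$, the error after $T$ observations is of order $1/(\beta T)$.

Their proof writes $\ell(\bar\theta)$, the loss of the averaged iterate, as a maximum over the dual variable, and compares the dual iterates with the maximizer. This maximizer depends on the whole sample, and much of the analysis deals with that dependence. We avoid the maximizer altogether: the sum of the dual updates is already an exact formula for the residual $b-A\bar\theta$.

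### 1.1 Contributions

- We reprove the main theorem with explicit constants (Theorem 1). The complete proof consists of Section 3 and the short calculation after the statement. A first epoch of length $\mathcal O(1/(\mu\beta)+1/\beta^2)$ suffices.
- We add two complements, neither of which is needed for that proof. Proposition 2 gives a matching lower bound. Theorem 3 gives the Markov-noise rate of Raj et al. (2022, Theorem 5), using the step sizes of the i.i.d. case.

Theorems 2–4 of that paper concern other, projected algorithms and are not treated here.

### 1.2 Related Work

The closest analyses fall into two groups.

- **Saddle-point and regret analyses.** Liu et al. (2018) study GTD as a saddle-point method, and Raj et al. (2022) refine their approach to exploit curvature. The data-dependent comparator is handled with an auxiliary learner, as in Juditsky et al. (2011). The algorithm, its tuning and the form of the recursion across epochs used below are all due to Raj et al. Theirs is the only earlier proof of the theorem that we know of, and Table 1 compares it with ours.

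- **Linear stochastic approximation.** Summing a linear recursion to express its average goes back to Ruppert (1988) and Polyak and Juditsky (1992). Mou et al. (2020) use this idea for finite-time bounds, including for dynamics that do not contract. Lee and Orabona (2026) combine it with a self-bounding stability argument for TD(0), where their fast rate depends on the curvature. Li et al. (2022) analyze restarted averaging for extragradient on bilinear games. For GTD, Lakshminarayanan and Szepesvári (2017) and Kaledin et al. (2020) bound the parameter error under other step-size schedules.

Our proof applies the summation idea of the second group to the dual equation alone, without inverting the system matrix. The observation that makes this work is that the leftover term, the average dual iterate, is controlled by exactly the quantity that the iteration dissipates.

| Task | Raj et al. (2022) | This paper |
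|---|---|---|
| Express the error | Decomposition at a random dual maximizer (their Lemma 3.1) | Sum of the dual updates |
| Control the iterates | Primal and dual regret bounds | One expanded square |
| Handle the random maximizer | A third regret bound and their Lemma 3.4 | Not needed |
| Bound the updates | Their Lemmas 3.2 and 3.3, cancelled against Bregman terms | One operator-norm bound |
| Chain the epochs | Strong convexity | Strong convexity |

*Table 1: Ingredients of the two proofs. The middle column follows the lemmas and proof sketch of the proceedings paper. That paper defers details to an extended version, which we have not consulted.*

## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_C^2=v^\top Cv$. Expectation conditional on all observations before time $t$ is denoted by $\mathbb E_t$.

**Assumption 2.1.** The matrix $M$ is symmetric, and $M\succeq\beta I$ and $A^\top M^{-1}A\succeq\mu I$ for some $\beta,\mu>0$. Every observation satisfies $\|A_t\|\le\lambda_A$ and $\|M_t\|\le\lambda_M$.

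Hence $\theta^*=A^{-1}b$ solves (1), $\ell(\theta^*)=0$, and $\ell(\theta)\ge\frac\mu2\|\theta-\theta^*\|^2$. Define

$$\varepsilon_t=b_t-A_t\theta^*,\qquad \kappa=\frac{8\lambda_A}{\sqrt{\mu\beta}}+\frac{4\lambda_M}{\beta}.$$

**The i.i.d. setting.** As in Raj et al. (2022), this setting requires only conditional unbiasedness.

**Assumption 2.2.** For all $t$, $\mathbb E_t[(b_t,A_t,M_t)]=(b,A,M)$ and $\mathbb E\|\varepsilon_t\|^2\le\sigma^2$.

**The Markov setting.** Here the observation is a fixed function of the state $\xi_t$ of a Markov process.

**Assumption 2.3.** The observation has mean $(b,A,M)$ under a distribution $P_\infty$ on the states. The bounds of Assumption 2.1 and the bound $\|\varepsilon_t\|\le\sigma$ hold at every state. For some integer $\tau\ge1$ and some $\Delta\ge0$, the law of $\xi_{t+\tau}$ given the observations before time $t$ is almost surely within total variation distance $\Delta$ of $P_\infty$, for all $t$.

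Raj et al. assume $\|b_t\|\le B$, in which case $\sigma=B+\lambda_A\|\theta^*\|$ is admissible in both settings. In both settings Jensen's inequality gives $\|A\|\le\lambda_A$ and $\|M\|\le\lambda_M$.

### 2.1 The Primal-Dual Update

An *epoch* of length $n$ starts at $(\theta_1,y_1)$ and performs, for $t=1,\dots,n$,

$$\theta_{t+1}=\theta_t+\frac{16}{\mu n}A_t^\top y_t,\qquad y_{t+1}=y_t+\frac{4}{\beta n}\,(b_t-A_t\theta_t-M_ty_t). \tag{2}$$

It returns $\bar\theta$, where a bar denotes the average over $t=1,\dots,n$. Time is counted from the start of the epoch, and $\mathbb E_t$ also conditions on earlier epochs.

This is the inner loop of Algorithm 1 of Raj et al., written incrementally, with the parameters $\eta^\theta=\mu n/16$ and $\eta^y=\beta n/4$ of their Theorem 1. Their pseudocode has a sign misprint in the primal step. We use the descent direction, as their equation (3) and their other algorithms do.

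## 3 FROM THE DUAL UPDATE TO THE OBJECTIVE

We first rescale the variables so that both have step size $1/n$. Set

$$z_t=\begin{pmatrix}\frac{\sqrt\mu}{4}(\theta_t-\theta^*)\\[2pt] \frac{\sqrt\beta}{2}\,y_t\end{pmatrix},\qquad e_t=\begin{pmatrix}0\\ \frac{2}{\sqrt\beta}\,\varepsilon_t\end{pmatrix},\qquad H_t=\begin{pmatrix}0&-\frac{8}{\sqrt{\mu\beta}}A_t^\top\\[2pt] \frac{8}{\sqrt{\mu\beta}}A_t&\frac4\beta M_t\end{pmatrix},$$

and let $H$ be the same matrix built from $A$ and $M$. Both $H_t$ and $H$ have norm at most $\kappa$. The update (2) becomes

$$z_{t+1}=z_t+\frac{h_t}{n},\qquad h_t:=e_t-H_tz_t=-Hz_t+\zeta_t, \tag{3}$$

where the last equality defines the noise $\zeta_t$. The following lemma holds on every sample path.

**Lemma 3.1 (Error bound for one epoch).** For $1\le k\le n+1$, let

$$U_k=\|z_1\|^2+\sum_{t<k}\Big(\frac2n\langle z_t,\zeta_t\rangle+\frac1{n^2}\|h_t\|^2\Big).$$

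Then

$$\|z_k\|^2\le U_k\qquad\text{and}\qquad \ell(\bar\theta)\le\tfrac58\big(U_{n+1}+\|z_1\|^2+\|\bar\zeta\|^2\big).$$

*Proof.* The off-diagonal blocks of $H$ cancel in its quadratic form, so $\langle z_t,Hz_t\rangle=\|y_t\|_M^2$. Expanding $\|z_t+h_t/n\|^2$ and summing over $t<k$ gives

$$\|z_k\|^2+\frac2n\sum_{t<k}\|y_t\|_M^2=U_k. \tag{4}$$

This proves the first claim.

Summing (3) itself gives $-H\bar z=z_{n+1}-z_1-\bar\zeta$. The dual block of the left side is $\frac{2}{\sqrt\beta}(b-A\bar\theta-M\bar y)$. Writing $[\,\cdot\,]_y$ for the dual block, we obtain

$$b-A\bar\theta=M\bar y+\frac{\sqrt\beta}{2}\big[z_{n+1}-z_1-\bar\zeta\,\big]_y. \tag{5}$$

Take $M^{-1}$-norms, use $\sqrt\beta\,\|v\|_{M^{-1}}\le\|v\|$, and apply Cauchy–Schwarz with the weights $(\frac1{\sqrt2},\frac12,\frac12,\frac12)$:

$$\begin{aligned}2\ell(\bar\theta)&\le\Big(\|\bar y\|_M+\tfrac12\|z_{n+1}\|+\tfrac12\|z_1\|+\tfrac12\|\bar\zeta\|\Big)^2\\ &\le\tfrac54\Big(2\|\bar y\|_M^2+\|z_{n+1}\|^2+\|z_1\|^2+\|\bar\zeta\|^2\Big).\end{aligned}$$

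By convexity and (4), $2\|\bar y\|_M^2+\|z_{n+1}\|^2\le U_{n+1}$. ∎

## 4 CONVERGENCE WITHOUT PROJECTIONS IN THE I.I.D. SETTING

> **Algorithm 1** (Raj et al., 2022).
> **Input:** arbitrary $\theta_{\rm in},y_{\rm in}\in\mathbb R^d$ and a first epoch length $T_1$.
> For $s=1,\dots,S$, run (2) on the next $n=T_s:=2^{s-1}T_1$ observations and call the result $\bar\theta_s$. The first epoch starts at $(\theta_{\rm in},y_{\rm in})$, and epoch $s\ge2$ starts at $(\bar\theta_{s-1},0)$.
> **Return** $\bar\theta_S$.

Let $T=T_1+\dots+T_S$ and $D=\frac\mu2\|\theta_{\rm in}-\theta^*\|^2+2\beta\|y_{\rm in}\|^2$.

**Theorem 1.** Let Assumptions 2.1 and 2.2 hold, and let $T_1\ge6\kappa^2$. Then, for every $S\ge1$,

$$\mathbb E\big[\ell(\bar\theta_S)-\ell(\theta^*)\big]\le\frac{60\,\sigma^2}{\beta T}+\Big(\frac{T_1}{T}\Big)^2D .$$

*Proof.* Fix an epoch, of length $n\ge6\kappa^2$, and put

$$Y=\mathbb E\|z_1\|^2+\frac1{n^2}\sum_{t=1}^n\mathbb E\|h_t\|^2 .$$

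This is finite because (3) preserves square-integrability. The vectors $\zeta_t=h_t-\mathbb E_th_t$ are martingale differences. Hence $\mathbb E\langle z_t,\zeta_t\rangle=0$ and $\mathbb E\|\bar\zeta\|^2\le n^{-2}\sum_t\mathbb E\|h_t\|^2$, and Lemma 3.1 gives

$$\mathbb E\|z_t\|^2\le Y\quad\text{for all }t,\qquad \mathbb E\,\ell(\bar\theta)\le\tfrac54Y. \tag{6}$$

By (3) and the first of these bounds, $\mathbb E\|h_t\|^2\le8\sigma^2/\beta+2\kappa^2Y$. Substituting into the definition of $Y$,

$$Y\le\mathbb E\|z_1\|^2+\frac{8\sigma^2}{\beta n}+\frac Y3 .$$

Solving for $Y$ and using the second bound in (6),

$$\mathbb E\,\ell(\bar\theta)\le2\,\mathbb E\|z_1\|^2+\frac{15\sigma^2}{\beta n}. \tag{7}$$

In the first epoch, $8\|z_1\|^2=D$. In epoch $s\ge2$, $8\|z_1\|^2=\frac\mu2\|\bar\theta_{s-1}-\theta^*\|^2\le\ell(\bar\theta_{s-1})$. So the numbers $a_0=D$ and $a_s=\mathbb E\,\ell(\bar\theta_s)$ satisfy $a_s\le a_{s-1}/4+15\sigma^2/(\beta T_s)$. Since $T_{S-j}=2^{-j}T_S$,

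$$a_S\le4^{-S}D+\frac{15\sigma^2}{\beta T_S}\sum_{j\ge0}2^{-j}=4^{-S}D+\frac{30\sigma^2}{\beta T_S}.$$

The claim follows from $T<2T_S=2^ST_1$. ∎

**Remark.** (i) The condition on $T_1$ covers the original one. Since $\mu\le\|A^\top M^{-1}A\|\le\lambda_A^2/\beta$,

$$6\kappa^2\le\frac{6(8\lambda_A^2+4\mu\lambda_M)^2}{\mu^2\beta^2},$$

and the numerator stays bounded as $\mu,\beta\to0$.

(ii) Any $T_1\ge1$ gives the same leading term. Inequality (7) holds from the first epoch of length at least $6\kappa^2$ onward, and unrolling from there changes only the coefficient of $T^{-2}$.

**Tightness.** Raj et al. write their rate with $\Theta(\cdot)$, while their proof sketch establishes an upper bound in expectation, as Theorem 1 does. A lower bound requires noise, since the error is $\mathcal O(T^{-2})$ when $\sigma=0$. For i.i.d. data, nothing more is required.

**Proposition 2.** In the setting of Theorem 1, suppose that the observations are independent and identically distributed. Then

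$$\liminf_{S\to\infty}\ T\,\mathbb E\,\ell(\bar\theta_S)\ge\tfrac14\,\mathbb E\|\varepsilon_1\|_{M^{-1}}^2 .$$

When $M=\beta I$ and $\sigma^2=\mathbb E\|\varepsilon_1\|^2$, the right side equals $\sigma^2/(4\beta)$.

*Proof.* Let $K=A^\top M^{-1}A$ and consider epoch $S\ge2$, with $n=T_S$. Unrolling $z_{t+1}=(I-H/n)z_t+\zeta_t/n$ and averaging gives

$$\bar\theta-\theta^*=P(\theta_1-\theta^*)+\sum_{t=1}^nW_t\zeta_t$$

for deterministic matrices $P$ and $W_t$. Since $(1+\kappa/n)^n\le\exp(\kappa)$, we have $\max_t\|W_t\|=\mathcal O(1/n)$. Also $\zeta_t-e_t=(H-H_t)z_t$, and the proof of Theorem 1 shows that $\max_t\mathbb E\|z_t\|^2\le Y\to0$ as $S\to\infty$.

Put $W=\sum_tW_t$. Martingale orthogonality, equality in law of the $e_t$, and Cauchy–Schwarz give

$$2\,\mathbb E\,\ell(\bar\theta)\ge\sum_t\mathbb E\|W_t\zeta_t\|_K^2=\sum_t\mathbb E\|W_te_1\|_K^2+o(1/n)\ge\frac{\mathbb E\|We_1\|_K^2}{n}+o(1/n).$$

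To identify $W$, start the linear recursion at $\theta_1-\theta^*=x$, $y_1=0$, and give it the constant input $\zeta_t=Hz_1=(0,2Ax/\sqrt\beta)$. It stays at $z_1$, so $x=Px+W(0,2Ax/\sqrt\beta)$. Taking $x=A^{-1}\varepsilon_1$ yields $We_1=(I-P)A^{-1}\varepsilon_1$.

Applying (7) to exact observations gives $\|Px\|_K\le\frac12\|x\|_K$ for all $x$. Thus $\|We_1\|_K\ge\frac12\|\varepsilon_1\|_{M^{-1}}$, and the claim follows because $T/n\to2$. ∎

## 5 MARKOV NOISE SETTING

Lemma 3.1 holds pathwise, so only the estimates of $\mathbb E\langle z_t,\zeta_t\rangle$ and $\mathbb E\|\bar\zeta\|^2$ have to change. We use the standard device of comparing the current iterate with the one $\tau$ steps earlier (Bhandari et al., 2018; Srikant and Ying, 2019; Mitra, 2024).

**Theorem 3.** Let Assumptions 2.1 and 2.3 hold, and suppose that $\tau/T_1+\Delta^2\le1/(300\kappa^2)$. Then, for every $S\ge1$, Algorithm 1 satisfies

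$$\mathbb E\big[\ell(\bar\theta_S)-\ell(\theta^*)\big]\le\frac{500\,\sigma^2}{\beta}\Big(\frac{3\tau}{T}+\Delta^2\Big)+\Big(\frac{T_1}{T}\Big)^2D .$$

*Proof.* Fix an epoch of length $n$. Write $\|X\|_{L_2}=(\mathbb E\|X\|^2)^{1/2}$, and set

$$\delta=\frac\tau n,\qquad\omega=\delta+\Delta^2,\qquad R=\max_{t\le n}\|z_t\|_{L_2},\qquad G=\frac{2\sigma}{\sqrt\beta}+\kappa R .$$

By (3), $\|h_t\|_{L_2}\le G$ and $\|\zeta_t\|_{L_2}\le2G$. For $t>\tau$, it follows that $\|z_t-z_{t-\tau}\|_{L_2}\le\delta G$.

*Splitting the noise.* Write $\zeta_t=w_t+r_t$, where $w_t=0$ for $t\le\tau$, and for $t>\tau$,

$$w_t=u_t-\mathbb E_{t-\tau}u_t,\qquad u_t=e_t-(H_t-H)z_{t-\tau}.$$

Then $\|w_t\|_{L_2}\le2G$. For fixed $z$, the vector $e_t-H_tz$ has norm at most $2\sigma/\sqrt\beta+\kappa\|z\|$ at every state, and has mean $-Hz$ under $P_\infty$. Assumption 2.3 therefore gives $\|\mathbb E_{t-\tau}u_t\|_{L_2}\le2\Delta G$.

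For $t>\tau$ we have $r_t=\mathbb E_{t-\tau}u_t-(H_t-H)(z_t-z_{t-\tau})$. Counting the first $\tau$ terms separately and using $\kappa\ge1$,

$$\frac1n\sum_{t=1}^n\|r_t\|_{L_2}\le2G(\delta+\Delta+\kappa\delta)\le2G(2\kappa\delta+\Delta). \tag{8}$$

*The two noise estimates.* For $t>\tau$, $\mathbb E\langle z_{t-\tau},w_t\rangle=0$. Hence $\mathbb E\langle z_t,\zeta_t\rangle\le2\delta G^2+R\|r_t\|_{L_2}$ for every $t$. With (8), $\kappa R\le G$ and $1/n\le\delta$, this gives

$$\mathbb EU_k\le\mathbb E\|z_1\|^2+13\delta G^2+4\Delta RG\le Y,\qquad Y:=\mathbb E\|z_1\|^2+\frac{R^2}{6}+25\,\omega G^2,$$

where we used $4\Delta RG\le R^2/6+24\Delta^2G^2$.

Next, $\mathbb E\langle w_j,w_t\rangle=0$ when $|t-j|>\tau$, so $\mathbb E\|\bar w\|^2\le4G^2(2\tau+1)/n\le12\delta G^2$. By (8) and $64\kappa^2\delta\le1$,

$$\mathbb E\|\bar\zeta\|^2\le\big(24\delta+64\kappa^2\delta^2+16\Delta^2\big)G^2\le25\,\omega G^2 .$$

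*Conclusion.* By Lemma 3.1, both inequalities in (6) hold with the new $Y$. In particular, $R^2\le Y$ and $G^2\le8\sigma^2/\beta+2\kappa^2Y$. Since $50\,\omega\kappa^2\le1/6$,

$$Y\le\mathbb E\|z_1\|^2+\frac{200\,\omega\sigma^2}{\beta}+\frac Y3,\qquad\text{so}\qquad\mathbb E\,\ell(\bar\theta)\le2\,\mathbb E\|z_1\|^2+\frac{375\sigma^2}{\beta}\Big(\frac\tau n+\Delta^2\Big).$$

Unroll over the epochs as in Theorem 1. The terms $\tau/n$ sum to at most $4\tau/T$, and the terms $\Delta^2$ sum to at most $\frac43\Delta^2$. ∎

**Remark.** The hypothesis holds if $T_1\ge600\kappa^2\tau$ and $\Delta\le1/(25\kappa)$. By the bound on $\kappa$ in Section 4, this includes the regime $T_1=\Omega(\tau/(\mu^2\beta^2))$, $\Delta=\mathcal O(\mu^2\beta^2)$ of Raj et al. (2022, Theorem 5). Since $\Delta\le1/\kappa$ implies $\Delta^2/\beta\le\Delta/(4\lambda_M)$, we recover their rate $\mathcal O(\tau/(\beta T)+\Delta)$. They state that theorem for differently scaled step sizes, given up to constants. Our statement is for the step sizes in (2).

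## 6 CONSEQUENCES FOR GRADIENT TD LEARNING

Consider transitions with current and next feature vectors $\phi_t$ and $\phi_t'$ of norm at most one, reward $R_t$, importance ratio $\rho_t\le\rho_{\max}$, and discount factor $\gamma$. With

$$A_t=\rho_t\phi_t(\phi_t-\gamma\phi_t')^\top,\qquad b_t=\rho_tR_t\phi_t,\qquad M_t=\phi_t\phi_t^\top,$$

the update (2) is GTD2, and $\ell$ is half the mean squared projected Bellman error. We may take $\lambda_M=1$ and $\lambda_A=(1+\gamma)\rho_{\max}$. For i.i.d. transitions, the leading term of Theorem 1 is at most

$$\frac{60}{\beta T}\ \mathbb E\Big[\rho_t^2\big(R_t+\gamma\phi_t'^\top\theta^*-\phi_t^\top\theta^*\big)^2\Big].$$

It depends only on $\beta$ and the importance-weighted TD error at the solution. The parameters $\mu$ and $\rho_{\max}$ enter the guarantee only through $T_1$ and the $T^{-2}$ term.

## 7 CONCLUSIONS

The $\mathcal O(1/(\beta T))$ rate of restarted GTD follows from two identities. Identity (5) expresses the residual through the average dual iterate, the endpoints of the epoch and the average noise. Identity (4) controls the average dual iterate and the final point together, and keeps the unprojected iterates bounded in mean square. Because (5) relies on updates that are unprojected and have constant step sizes within an epoch, the projected adaptive methods of Raj et al. would need a further argument.
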